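# A SHARP REGULARIZATION THRESHOLD FOR HORIZON-UNIFORM CONVERGENCE IN A TIME-INVARIANT MULTISTAGE PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal point algorithm replaces a multistage problem by a sequence of strictly quadratic ones. Its dependence on the horizon $N$ is determined here for one time-invariant linear program, which has three states, integer data and a unique saddle point for every $N\le\infty$. Let the regularization weights $\gamma_\nu$ be bounded, with $\gamma_{\nu+1}/\gamma_\nu$ convergent, and put $\sigma_\nu=\sum_{i\le\nu}1/\gamma_i$. The primal-dual algorithm in the Euclidean metric converges uniformly in $N$, from every square-summable starting point, if and only if the increments of $\log\log(2+\sigma_\nu)$ are not square-summable. Thus $\gamma_\nu=1/\nu!$ fails, and $\gamma_\nu=\exp(-\exp\nu^\alpha)$ succeeds exactly when $\alpha\ge\frac12$. In case of failure, the error from an open dense set of starting points stays away from zero until $\sigma_\nu=2^{N-o(N)}$, although the constant in the asymptotic rate is at most $N^2$. The exponent is sharp.

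## 1. Introduction.

Multistage models usually come in families. The application supplies the data of one stage, and the modeler decides how many stages to string together. State equations make it possible to evaluate such a model with work proportional to its length. Whether the number of iterations stays bounded as the model is lengthened is a separate question.

Rockafellar [1] proposed solving multistage problems of extended linear-quadratic programming through a sequence of strictly quadratic problems. These are obtained by adding primal and dual proximal terms with weights $\gamma_\nu$, as in [2], [3]. For a fixed horizon, any bounded weights give convergence [1, Theorem 6]. When the saddle point is unique, constant weights give a linear rate, and weights tending to zero give a superlinear one [1, Theorem 8]. Refinements of the underlying theory can be found in [4], [5]. Lu and Yang [6] have shown, for a related method, how nearly degenerate solutions can postpone the asymptotic phase.

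Uniformity in the horizon is easily spoiled by a poor model. The equations $u_{t+1}=u_t/2$, $u_N=0$ have only the zero solution, but their matrix is exponentially close to singular, and new solutions appear at $N=\infty$. The case of interest is the one where the finite problems converge properly to an infinite-horizon problem with a unique saddle point. Uniformity then becomes a matter of norm convergence in Hilbert space.

Norm convergence of proximal iterations can fail. Güler [7] proved this by means of a function of Baillon [8]. Hundal's cone [9] has led to further counterexamples [10], including ones for splitting methods [11], [12], and Cesàro means are treated in [13]. Borwein, Sims and Tam [14] sought positive results for constraints of a more realistic kind. To our knowledge, none of these counterexamples has time-invariant polyhedral data, and for none has the boundary between successful and unsuccessful weights been located.

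We locate that boundary for a linear program with one control and one inequality per interior stage, regularized in the Euclidean metric. Put

$$\lambda_\nu=1/\gamma_\nu,\qquad \sigma_\nu=\lambda_1+\cdots+\lambda_\nu,\qquad s_\nu=\log_2(2+\sigma_\nu),\qquad S=\sum_{\nu\ge1}\Big(1-\frac{s_{\nu-1}}{s_\nu}\Big)^2 .$$

The weights are assumed positive and bounded throughout. If $S<\infty$, the algorithm of [1] obeys an exponential lower bound from an open dense set of starting points (Theorem 5). If $S=\infty$ and the weights decrease at least geometrically, it converges uniformly in the horizon from every square-summable starting point (Theorem 6). The two cases are exhaustive when $\gamma_{\nu+1}/\gamma_\nu$ has a limit.

One geometric idea is borrowed from Genel and Lindenstrauss [15] and Hundal [9]. A vector can turn forever and keep most of its length, provided the squares of its turning angles are summable. Here the path it follows is generated by a single linear recurrence.

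## 2. A Time-Invariant Problem Model.

Sequences are indexed by $t=0,1,\ldots$, and entries with negative index are read as $0$. Unmarked norms are those of $\ell^2$. For $3\le N\le\infty$, let $X_N$ consist of the sequences in $\ell^2$ that vanish for $t\ge N$. Let $\Pi_N$ denote truncation to $X_N$, applied to both members of a pair. The problem is

$$(\mathcal P_N)\qquad\begin{aligned}&\text{minimize } f(u):=2u_0-4u_1+2u_2\ \text{ over } u\in X_N\\ &\text{subject to } (Ru)_t:=2u_t-5u_{t+1}+4u_{t+2}-u_{t+3}\ge0\ \text{ for all } t.\end{aligned}$$

In terms of the curvature $\kappa_t=u_t-2u_{t+1}+u_{t+2}$, one minimizes $2\kappa_0$ subject to $\kappa_{t+1}\le2\kappa_t$.

This has the multistage form of [1, §3] with $T=N-3$. The state is $x_t=(u_t,u_{t+1},u_{t+2})$. The initial control is $x_0$ itself, and the control at stage $t\ge1$ is $u_{t+2}$, so the dynamics are a nilpotent shift. Stage $t$ monitors $(Ru)_{t-1}$ by means of $C_t=(2,-5,4)$, $D_t=-1$ and $V_t=\mathbb R_+$. The terminal term monitors the last three inequalities, which involve only $x_T$. There are no quadratic terms, and none of the data depend on $t$ or $N$.

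The adjoint $(R^*v)_t=2v_t-5v_{t-1}+4v_{t-2}-v_{t-3}$ makes sense for any sequence, and $\Pi_NR^*=\Pi_NR^*\Pi_N$. Define

$$\bar v_t=2^{-t},\qquad h_n=n+2^{-n-1}\quad(n\ge0),\qquad \psi_j=(h_{j-t})_{t\ge0}.$$

The formula for $h_n$ also gives the value $0$ at $n=-1,-2$, and substitution shows that

$$R\psi_j=\mathbf 1_{\{j\}},\qquad f(u)=\langle\bar v,Ru\rangle,\qquad h_n-h_{n-1}=1-2^{-n-1}\quad(n\ge0).\tag{1}$$

For finite $N$, the inverses of $R$ and $\Pi_NR^*$ on $X_N$ therefore have norm at most $h_0+\cdots+h_{N-1}\le N^2$.

Let $K=\{u\in\ell^2\mid Ru\ge0\}$. For $u\in K$ the sequence $\kappa$ is bounded, so $\kappa_t=\sum_{j\ge t}2^{t-j-1}(Ru)_j\ge0$. Since $u_t\to0$, two summations give $u_t=\sum_{r\ge t}(r-t+1)\kappa_r$. Using $h_n=\sum_{i=0}^n(i+1)2^{i-n-1}$, we obtain

$$u=\sum\nolimits_j(Ru)_j\,\psi_j\qquad(u\in K).\tag{2}$$

The terms are nonnegative, so the series converges in $\ell^2$. In particular, the elements of $K$ are nonnegative and nonincreasing.

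The Lagrangian is $L(u,v)=\langle\bar v-v,Ru\rangle$ on $W_N=\{(u,v)\in X_N\times X_N\mid v\ge0\}$. Its only saddle point is $\bar w_N=\Pi_N\bar w$, where $\bar w=(0,\bar v)$. Indeed, stationarity in $u$ forces $v=\Pi_N\bar v$ by triangularity. Complementary slackness then gives $Ru=0$, and (2) gives $u=0$.

Fix $w^0\in W_\infty$ and start the problem of horizon $N$ from $\Pi_Nw^0$. With identity matrices in the proximal terms, the algorithm of [1, Theorem 6] generates $w_N^\nu=(u^\nu,v^\nu)$ by

$$u^\nu=u^{\nu-1}+\lambda_\nu\Pi_NR^*(v^\nu-\bar v),\qquad v^\nu=(v^{\nu-1}-\lambda_\nu Ru^\nu)_+ .\tag{3}$$

Each step is a resolvent and hence nonexpansive. For $N=\infty$ the iterates converge weakly to $\bar w$ [2, Theorem 1]. Write $E_N^\nu=\|w_N^\nu-\bar w_N\|$. We call the convergence from $w^0$ *uniform in the horizon* if $\sup_{N<\infty}E_N^\nu\to0$.

**THEOREM 1.** *Let $w^0\in W_\infty$.*

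*(a) For finite $N$ and $\nu\ge1$, one has $E_N^\nu\le CN^2(\sigma_\nu^{-1/2}+2^N\sigma_\nu^{-1})$, with $C$ independent of $N$ and $\nu$.*

*(b) For finite $N$ and all large $\nu$, one has $E_N^\nu\le a\gamma_\nu(1+a^2\gamma_\nu^2)^{-1/2}E_N^{\nu-1}$ with $a=N^2$.*

*(c) The convergence is uniform in the horizon if and only if $E_\infty^\nu\to0$.*

**Proof.** By (3), the sequence $d^\nu=Ru^\nu+\gamma_\nu(v^\nu-v^{\nu-1})$ is nonnegative and vanishes wherever $v^\nu>0$. Dropping the subscript $N$, we get for every $N\le\infty$

$$(E^{\nu-1})^2-(E^\nu)^2=\|w^\nu-w^{\nu-1}\|^2+2\lambda_\nu\langle\bar v,d^\nu\rangle.\tag{4}$$

For finite $N$, the bound on the inverses gives

$$E^\nu\le N^2\big(\gamma_\nu\|w^\nu-w^{\nu-1}\|+\|d^\nu\|\big),\qquad \|d^\nu\|\le2^N\langle\bar v,d^\nu\rangle.\tag{5}$$

Multiply by $\lambda_\nu$ and sum, using (4). This yields $\sigma_\nu E^\nu\le N^2(\sqrt\nu\,E^0+2^N(E^0)^2)$, and (a) follows because $\nu=O(\sigma_\nu)$. Eventually, therefore, $v^\nu_t>0$ for all $t<N$. Then $d^\nu=0$, and (4) and (5) give (b).

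For (c), a step from $\Pi_Nz$ solves the variational inequality on $W_N$ for the mapping $A(w)=w-z+\lambda(R^*(\bar v-v),Ru)$. Its solutions $w_N$ are bounded in $N$, and

$$\|w_N-w_\infty\|^2=\langle A(w_N)-A(w_\infty),w_N-w_\infty\rangle\le\langle A(w_N),\Pi_Nw_\infty-w_\infty\rangle\to0.$$

Induction and nonexpansiveness give $E_N^\nu\to E_\infty^\nu$ for each $\nu$, which proves necessity. Conversely, if $E_\infty^k<\varepsilon$, then $E_N^\nu\le E_N^k<\varepsilon$ for all $\nu\ge k$ and all large $N$. The finitely many other horizons are covered by (a). □

Part (b) is the estimate of [1, Theorem 8], with a constant that grows only quadratically in the horizon. It will turn out that the exponential term in (a) is nonetheless needed.

## 3. Regularization in the Primal Mode.

We first study a simpler iteration at $N=\infty$, in which the constraints are imposed exactly. An *orbit* is a sequence generated from $y^0\in\ell^2$ by

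$$y^\nu=\operatorname*{argmin}_{y\in K}\big\{f(y)+\tfrac12\gamma_\nu\|y-y^{\nu-1}\|^2\big\}.$$

These steps are also nonexpansive, and they fix $0$. They are characterized by

$$\langle y^\nu-y^{\nu-1},z\rangle+\lambda_\nu f(z)\ge0\ \text{ for all } z\in K,\ \text{ with equality at } z=y^\nu.\tag{6}$$

Write $\rho_\nu=\|y^\nu\|$ and $g^\nu=\gamma_\nu(y^\nu-y^{\nu-1})$. Taking $z=y^\nu$ and $z=y^{\nu-1}$ gives

$$\rho_{\nu-1}^2-\rho_\nu^2=\lambda_\nu^2\|g^\nu\|^2+2\lambda_\nu f(y^\nu),\tag{7}$$

$$\lambda_\nu\|g^\nu\|^2\le f(y^{\nu-1})-f(y^\nu)\quad\text{if } y^{\nu-1}\in K.\tag{8}$$

For $k<\nu$ and $z\in K$ we then have

$$2(\sigma_\nu-\sigma_k)f(y^\nu)\le\rho_k^2-\rho_\nu^2\le\|y^k-z\|^2+2(\sigma_\nu-\sigma_k)f(z).\tag{9}$$

The first inequality comes from (7) and (8). The second comes from summing (6), since $\rho_k^2-\rho_\nu^2\le\|y^k-z\|^2+2\langle y^k-y^\nu,z\rangle$. By (2) and (6) there are also multipliers

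$$\eta_j^\nu:=2^{-j}+\langle g^\nu,\psi_j\rangle\ge0,\qquad \eta_j^\nu\,(Ry^\nu)_j=0.\tag{10}$$

They need not be square-summable.

Define $\psi_p$ for real $p\ge0$ by linear interpolation, and put

$$e_p=\psi_p/\|\psi_p\|,\qquad \varphi(p)=f(e_p),\qquad \Gamma=\{\rho e_p\mid\rho\ge0,\ p\ge0\}.$$

Thus $\Gamma$ consists of the $y\in K$ for which $Ry$ is supported on two consecutive indices.

The entries of $\psi_p$ vanish beyond $\lceil p\rceil$ and lie between $(p-t)_+$ and $(p-t)_++\frac12$. As functions of $p$ they have slopes in $[0,1]$. Hence, up to absolute constants,

$$\|\psi_p\|\asymp(p+1)^{3/2},\qquad \|\psi_p\|_1\asymp(p+1)^2,\qquad \varphi(p)\asymp2^{-p}(p+1)^{-3/2}.\tag{11}$$

Moreover, $\varphi$ is strictly decreasing, $\varphi(p+1)\le\frac12\varphi(p)$, and $e_p\to0$ weakly as $p\to\infty$. For $1\le p\le q$, comparison with an integral gives $\langle\psi_p,\psi_q\rangle=\frac12p^2q-\frac16p^3+O(pq)$. It follows that

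$$\|e_q-e_p\|\le\frac{2\|\psi_q-\psi_p\|}{\|\psi_q\|}\le C\,\frac{q-p}{q},\qquad \langle e_p,e_q\rangle=\Phi(p/q)+O(1/p),\tag{12}$$

where $\Phi(x)=\frac12\sqrt x\,(3-x)$. On $[0,1]$ the function $\Phi$ increases, and $1-\Phi(x)\ge\frac38(1-x)^2$.

The next result reduces orbits in $\Gamma$ to two scalars. Its proof is a variation-diminishing argument of the kind developed in [16].

**THEOREM 2.** *An orbit that starts in $\Gamma$ stays in $\Gamma$. As long as $y^\nu=\rho_\nu e_{p_\nu}$ is nonzero,*

$$p_\nu\ge p_{\nu-1},\qquad \rho_\nu\le\rho_{\nu-1}\langle e_{p_{\nu-1}},e_{p_\nu}\rangle.\tag{13}$$

**Proof.** Call a matrix *totally nonnegative* if all its minors are nonnegative. Products preserve this property, by the Cauchy–Binet formula. For $\beta>0$ the lower triangular matrix $T_\beta=(\beta^{r-t})_{r\ge t}$ has it, because its finite sections are products of nonnegative bidiagonal matrices. Hence so does $\Lambda=(h_{r-t})=\frac12T_{1/2}T_1^2$.

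Let $G_j$ be the column $(\langle\psi_r,\psi_j\rangle)_{r\ge0}$. Then

$$[\bar v,\Lambda]=T_{1/2}\,[\mathbf 1_{\{0\}},\tfrac12T_1^2],\qquad [\bar v,G_0,G_1,\ldots]=[\bar v,\Lambda]\operatorname{diag}(1,\Lambda^*).$$

All the factors are totally nonnegative, and all sums in these products are finite. So $[\bar v,G_0,G_1,\ldots]$ is totally nonnegative. On any three rows, and for $i<j$, keeping one term of the Cauchy–Binet formula gives

$$\det[\bar v,G_i,G_j]\ge\det[2^{-r},h_r,h_{r-1}]\cdot(h_ih_{j-1}-h_{i-1}h_j)>0.\tag{14}$$

The first factor equals $\det[1,r,2^{-r}]$, which is positive by strict convexity. The second is positive because $h_n^2-h_{n-1}h_{n+1}=1-(n+3)2^{-n-2}>0$ for $n\ge0$.

Now suppose $y^{\nu-1}\in\Gamma$. By (2) and (10),

$$\eta^\nu=\bar v+\sum\nolimits_j(Rg^\nu)_jG_j,$$

with absolute convergence in each entry. The negative coefficients occupy a set $J$ of at most two consecutive indices. If $J$ is empty, then $\eta^\nu>0$ and $y^\nu=0$.

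Otherwise write $\eta^\nu=a-b+c$, where $a$ collects $\bar v$ and the terms before $J$, $-b$ those in $J$, and $c$ those after $J$. Let $c'=c$ if $c\ne0$; if $c=0$, let $c'=G_j$ for some $j$ after $J$. Suppose that $\eta^\nu$ vanishes at $r_1$ and $r_3$, where $r_1<r_2<r_3$. On these rows, multilinearity and (14) give

$$0<\det[a,b,c']=\det[\eta^\nu,b,c']=-\eta^\nu_{r_2}\big(b_{r_1}c'_{r_3}-b_{r_3}c'_{r_1}\big)\le0,$$

a contradiction. So the zeros of $\eta^\nu$ lie in two consecutive indices, and $y^\nu\in\Gamma$ by (10).

Finally, let $\omega=\langle e_{p_{\nu-1}},e_{p_\nu}\rangle$. From (6),

$$\rho_\nu=\rho_{\nu-1}\omega-\lambda_\nu\varphi(p_\nu),\qquad \rho_\nu\omega\ge\rho_{\nu-1}-\lambda_\nu\varphi(p_{\nu-1}).$$

The equation gives the second part of (13). Subtraction gives $\lambda_\nu[\varphi(p_{\nu-1})-\varphi(p_\nu)]\ge(\rho_{\nu-1}+\rho_\nu)(1-\omega)\ge0$, and hence the first part. □

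## 4. The Critical Series.

An orbit in $\Gamma$ that keeps a positive length will be shown to have $p_\nu$ close to $s_\nu$. By (12), its turning angles are then governed by

$$\delta_\nu=1-s_{\nu-1}/s_\nu .$$

This is how the series $S=\sum\delta_\nu^2$ arises. Only long steps can make it diverge, because

$$\sum\big\{\delta_\nu^2\ \big|\ \delta_\nu\le s_\nu^{-1/4}\big\}\le\sum\nolimits_\nu(s_\nu-s_{\nu-1})s_\nu^{-5/4}\le4.\tag{15}$$

**THEOREM 3.** *Write $\rho_\infty=\lim\rho_\nu$.*

*(a) Suppose $S<\infty$, and fix $\mu>0$. For the orbit starting from $\mu e_{p_0}$, one has $\rho_\infty\to\mu$ as $p_0\to\infty$.*

*(b) If an orbit in $\Gamma$ has $\rho_\infty>0$, then $p_\nu=s_\nu+O(s_\nu^{2/3})$ and $S<\infty$.*

**Proof.** (a) Put $\nu_0=0$ and $l_i=s_{\nu_i}$, where $\nu_{i+1}$ is the first index with $s_\nu\ge l_i+1$. Then $l_i\ge i+1$ and

$$(l_{i+1}-l_i)/l_{i+1}\le1/l_{i+1}+\delta_{\nu_{i+1}}.$$

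Hence the numbers $\beta_i=(l_{i+1}-l_i)/l_i$ are square-summable. Let $D_i=\rho_{\nu_i}^2-\rho_{\nu_{i+1}}^2$. The first inequality in (9) gives

$$2^{l_i}f(y^{\nu_i})\le D_{i-1}\le\mu^2.\tag{16}$$

Suppose $y^{\nu_i}=\rho e_p$ with $\rho\ge\mu/2$. By (11) and (16), $p\ge l_i/2$ once $i$ exceeds a bound depending only on $\mu$. Apply the second inequality in (9) with $z=\rho e_{p+m}$, where

$$m=\lceil l_{i+1}-l_i\rceil+2\le4(l_{i+1}-l_i).$$

Since $f(z)\le2^{-m}f(y^{\nu_i})$, we get from (12) and (16) that

$$D_i\le C\mu^2\beta_i^2+\tfrac12D_{i-1}.\tag{17}$$

Given $0<\varepsilon<\mu^2/4$, choose a large $I$ with $2C\mu^2\sum_{i\ge I}\beta_i^2\le\varepsilon$. For all large $p_0$, (9) with $z=y^0$ gives $\mu^2-\rho_{\nu_I}^2\le\varepsilon$. As long as $\rho_{\nu_J}\ge\mu/2$, summing (17) gives

$$D_I+\cdots+D_J\le D_{I-1}+\varepsilon\le2\varepsilon.$$

Thus $\rho_{\nu_{J+1}}^2\ge\mu^2-3\varepsilon>\mu^2/4$. By induction this holds for every $J\ge I$.

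(b) By (9), $\varphi(p_\nu)=O(1/\sigma_\nu)$. Therefore $p_\nu\ge s_\nu-O(\log s_\nu)$, by (11). By (13),

$$\sum\nolimits_\nu\big(1-\langle e_{p_{\nu-1}},e_{p_\nu}\rangle\big)<\infty,\tag{18}$$

so that $p_{\nu-1}/p_\nu\to1$ by (12).

For an upper bound on $p_\nu$, take $\nu$ large and put $q=p_\nu-p_\nu^{2/3}$. Let $k\le\nu$ be the first index with $p_k\ge q$. Then $q/2\le p_{k-1}<q\le p_k$. Since $\Phi$ increases, (12) and (13) give

$$\langle y^{k-1},e_q\rangle\ge\langle y^{k-1},e_{p_k}\rangle-O(1/q)\ge\rho_\nu-O(1/q).$$

Summing (6) with $z=e_q$ over the steps $k,\ldots,\nu$, we find

$$\sigma_\nu\varphi(q)\ge\rho_\nu\big(1-\langle e_q,e_{p_\nu}\rangle\big)-O(1/q)\ge\tfrac38\rho_\infty\,p_\nu^{-2/3}-O(1/p_\nu).$$

Thus $s_\nu\ge q-O(\log q)$, which proves the estimate for $p_\nu$.

It follows that $1-p_{\nu-1}/p_\nu=\delta_\nu+O(s_\nu^{-1/3})$. For large $\nu$ with $\delta_\nu>s_\nu^{-1/4}$, the corresponding term of (18) is therefore at least $\frac3{32}\delta_\nu^2-O(1/s_\nu)\ge\frac1{20}\delta_\nu^2$. Together with (15), this proves $S<\infty$. □

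An orbit outside $\Gamma$ might conceivably keep its norm by spreading over many scales at once. A bound in $\ell^1$ excludes this.

**THEOREM 4.** *(a) Every orbit with $y^0\in\ell^1$ satisfies*

$$\|y^\nu\|_1\le\|y^0\|_1+C(1+\|y^0\|)\sqrt{s_\nu},$$

*where $C$ depends only on an upper bound for the weights.*

*(b) All orbits converge to $0$ in norm if and only if $S=\infty$.*

**Proof.** (a) By (8), summation by parts, and (7),

$$\sum_{i\le\nu}\sigma_i\lambda_i\|g^i\|^2\le\sum_{i\le\nu}\big(\lambda_i^2\|g^i\|^2+\lambda_if(y^i)\big)\le\rho_0^2.$$

Also $\sum_{i\le\nu}\lambda_i/\sigma_i\le1+\ln(\gamma_1\sigma_\nu)\le Cs_\nu$. The Cauchy–Schwarz inequality now gives

$$\sum\nolimits_{i\le\nu}\|y^i-y^{i-1}\|\le C\rho_0\sqrt{s_\nu}.\tag{19}$$

There are two kinds of steps. If $Ry^\nu$ is supported in $[0,2s_\nu]$, then so is $y^\nu$, and $\|y^\nu\|_1\le\rho_0\sqrt{3s_\nu}$. Otherwise $(Ry^\nu)_r>0$ for some $r>2s_\nu$. Then $\eta_r^\nu=0\le\eta_{r-1}^\nu$, which by (1) says that

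$$\sum\nolimits_{t\le r}(1-2^{t-r-1})(y_t^\nu-y_t^{\nu-1})\le\lambda_\nu2^{-r}.$$

Take the largest such $r$, or let $r\to\infty$ if there is no largest. This gives

$$\|y^\nu\|_1\le\|y^{\nu-1}\|_1+\|y^\nu-y^{\nu-1}\|+\lambda_\nu(2+\sigma_\nu)^{-2}.$$

The last terms have sum at most $\frac12$. Summing back to the latest step of the first kind, or to the start, and using (19), we get (a).

(b) Necessity follows from Theorem 3(a). Suppose $S=\infty$. By nonexpansiveness it suffices to treat $y^0\in\ell^1$.

Deleting the first $k$ weights lowers $s_\nu$ and raises its increments, so the series still diverges. By Theorem 3(b), every orbit launched in $\Gamma$ at index $k\ge1$ tends to $0$. Comparison with the one launched from $\langle y^k,e_p\rangle e_p$ gives $\rho_\infty^2\le\rho_k^2-\langle y^k,e_p\rangle^2$. Hence

$$\omega_k:=\sup\nolimits_p\langle y^k,e_p\rangle\to0.$$

By (2),

$$\rho_k^2\le\omega_k\sum\nolimits_j(Ry^k)_j\|\psi_j\|.$$

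By (11), the indices $j\ge s_k/2$ contribute at most $Cs_k^{-1/2}\|y^k\|_1$ to the sum, and this is bounded by (a). The other indices contribute at most $Cs_k^{3/2}2^{s_k/2}f(y^k)$, which tends to $0$ by (9). Therefore $\rho_k\to0$. □

## 5. Regularization in the Primal-Dual Mode.

We return to algorithm (3). The plan is to view an orbit, with its multipliers suitably truncated, as an execution of (3) with summable errors in the sense of [2].

Given an orbit, let $\tilde v^0=\bar v$. For $\nu\ge1$, let $\tilde v^\nu\in\ell^2$ be nonnegative and vanish on the support of $Ry^\nu$. Put $\tilde w^\nu=(y^\nu,\tilde v^\nu)$ and

$$\varepsilon_\nu=\lambda_\nu\|g^\nu-R^*(\tilde v^\nu-\bar v)\|+\|\tilde v^\nu-\tilde v^{\nu-1}\|.$$

The point $(y^\nu-\lambda_\nu R^*(\tilde v^\nu-\bar v),\tilde v^\nu)$ lies within $\varepsilon_\nu$ of $\tilde w^{\nu-1}$. If $y^\nu\in X_N$, step (3) carries its truncation exactly to $\Pi_N\tilde w^\nu$. Nonexpansiveness therefore gives

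$$\|w_N^\nu-\Pi_N\tilde w^\nu\|\le\|w^0-\tilde w^0\|+\sum\nolimits_{i\le\nu}\varepsilon_i\qquad\text{if } y^1,\ldots,y^\nu\in X_N.\tag{20}$$

For the truncation, fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $l\ge1$, let $\chi_l$ denote multiplication by $\chi(t/l)$. The coefficients $(\alpha_0,\ldots,\alpha_3)=(2,-5,4,-1)$ satisfy $\sum\alpha_i=\sum i\alpha_i=0$. Taylor's formula thus gives, for any sequence $b$,

$$\big|(R^*\chi_lb-\chi_lR^*b)_t\big|\le C\Big(l^{-2}|b_t|+l^{-1}\max_{1\le i\le3}|b_t-b_{t-i}|\Big),\tag{21}$$

and the left side vanishes for $t\ge2l+3$.

For $g\in\ell^1$, apply this to $b_j=\langle g,\psi_j\rangle$. Here $R^*b=g$ and $|b_j-b_{j-1}|\le\|g\|_1$. Writing $Z_lg=\chi_lb$, we obtain

$$\|Z_lg\|\le Cl^{3/2}\|g\|_1,\qquad \|R^*Z_lg-\chi_lg\|\le Cl^{-1/2}\|g\|_1.\tag{22}$$

**THEOREM 5.** *Suppose $S<\infty$. There is an open dense set of $w^0\in W_\infty$ with the following property. For some $\varepsilon>0$ and $C$, depending on $w^0$ and the weights, the primal iterates in (3) satisfy $\|u^\nu\|\ge\varepsilon$ for all $\nu$ when $N=\infty$, and for finite $N$ whenever*

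$$2+\sigma_\nu\le2^{\,N-CN^{2/3}}.$$

**Proof.** Fix $\mu>0$ and consider the orbit from $\mu e_{p_0}$. The constants in the error estimates below may depend on $\mu$ and the weights, but not on $p_0$.

For large $p_0$, Theorem 3(a) gives $\rho_\infty\ge\mu/2$. Then (13) gives $\langle e_{p_{\nu-1}},e_{p_\nu}\rangle\ge\frac12$, and (12) gives $p_\nu\le10p_{\nu-1}$. Put $r_\nu=\lceil p_\nu\rceil$. Both $y^\nu$ and $g^\nu$ are supported in $[0,r_\nu]$, and by (8) and (11),

$$\|g^\nu\|\le C2^{-r_\nu/20}.$$

With $l=r_\nu^5$, choose

$$\tilde v^\nu=\bar v+Z_lg^\nu=\chi_l\eta^\nu+(1-\chi_l)\bar v.$$

This is nonnegative and agrees with $\eta^\nu$ on $[0,r_\nu]$, so it is admissible in (20).

Many steps may share one value of $r_\nu$, but they can be grouped. Suppose $Ry^{\nu-1}$ and $Ry^\nu$ have the same support $J$. Then $g^\nu$ lies in the span of $\{\psi_j\}_{j\in J}$ and satisfies $\langle g^\nu,\psi_j\rangle=-2^{-j}$ for $j\in J$. Thus $g^\nu$ is determined by $J$. Among the steps with $r_\nu=r$, those with support $\{r-1,r\}$ precede those with support $\{r\}$, by (13). These steps therefore form at most four consecutive runs, on each of which $g^\nu$ and $\tilde v^\nu$ are constant.

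During a run the orbit moves along a line, so the sum of $\lambda_\nu\|g^\nu\|$ over the run is at most $2\mu$. Since $\|g^\nu\|_1\le\sqrt{r+1}\,\|g^\nu\|$, (22) shows that the first terms of the $\varepsilon_\nu$ add up to $O(r^{-2})$ over the run. It also shows that $\|\tilde v^\nu-\bar v\|\le Cr^82^{-r/20}$ there. Hence

$$\sum\nolimits_\nu\varepsilon_\nu\le C\sum\nolimits_{r\ge p_0}\big(r^{-2}+r^82^{-r/20}\big).$$

Let $B(\mu,p_0)$ be the open ball in $W_\infty$ with center $(\mu e_{p_0},\bar v)$ and radius $\rho_\infty-\sum\varepsilon_\nu$. The radius tends to $\mu$ as $p_0\to\infty$. For $w^0$ in this ball, (20) gives

$$\|u^\nu\|\ge\rho_\infty-\sum\nolimits_i\varepsilon_i-\|w^0-\tilde w^0\|>0\qquad\text{whenever } N>r_\nu.$$

By Theorem 3(b), $r_\nu<s_\nu+Cs_\nu^{2/3}$ for a constant $C$ depending on the orbit. So every point of the ball has the stated property.

It remains to show that the union of these balls is dense. Given $w\in W_\infty$ and $\tau>0$, choose $\mu$ so large that

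$$\|w-\bar w\|^2+(\mu-\tau)^2<\mu^2.$$

Because $e_{p_0}\to0$ weakly, the left side is the limit of the squared distance from $w+(\tau e_{p_0},0)$ to the center of $B(\mu,p_0)$. That point therefore lies in the ball for large $p_0$, and its distance from $w$ is $\tau$. □

Being open and dense, the set in Theorem 5 contains rational starting points with only finitely many nonzero entries. Theorem 1(a) shows that the error is small once $\sigma_\nu$ is large compared with $N^22^N$, so the exponent cannot be improved. With constant weights, reaching a sufficiently small fixed tolerance from such a point takes $2^{(1+o(1))N}$ exactly solved subproblems.

The converse needs a further argument, because (3) can carry the error much farther along the time axis than the primal iteration does.

**THEOREM 6.** *Suppose $S=\infty$ and $\limsup\gamma_{\nu+1}/\gamma_\nu<1$. Then algorithm (3) converges uniformly in the horizon from every $w^0\in W_\infty$.*

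**Proof.** By Theorem 1(c) we may take $N=\infty$. Constants may depend on $w^0$ and the weights. There is $\theta<1$ with

$$\lambda_i\le C\theta^{\nu-i}\lambda_\nu\qquad(i\le\nu).\tag{23}$$

By (4), the iterates are bounded and $\|w^\nu-w^{\nu-1}\|\to0$.

We first localize the error. Put $\xi^\nu=v^\nu-\bar v$, and let $\nabla$ be the backward difference. Then $R^*=(1+\nabla)\nabla^2$, where $1+\nabla$ is twice the identity minus a shift. Hence $\|\nabla^2\xi\|\le\|R^*\xi\|$. Parseval's identity and the Cauchy–Schwarz inequality, followed by (3), give

$$\|\nabla\xi^\nu\|^2\le\|\xi^\nu\|\,\|\nabla^2\xi^\nu\|\le C/\lambda_\nu.$$

For fixed $l$, let $H_\nu=\langle w^\nu-\bar w,(1-\chi_l)(w^\nu-\bar w)\rangle$. With $d^\nu$ as in (4), we have $w^\nu-w^{\nu-1}=\lambda_\nu(R^*\xi^\nu,\,d^\nu-Ru^\nu)$ and $d^\nu_t\xi^\nu_t\le0$ for all $t$. Convexity of the quadratic form and (21) yield

$$H_\nu-H_{\nu-1}\le2\lambda_\nu\langle u^\nu,R^*\chi_l\xi^\nu-\chi_lR^*\xi^\nu\rangle\le C\big(\lambda_\nu l^{-2}+\lambda_\nu^{1/2}l^{-1}\big).$$

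Take $l=M\lambda_k^{1/2}$ with $M\ge1$, and sum over $\nu\le k$. By (23), $H_k\le H_0+C/M$, and $H_0\to0$ as $k\to\infty$. Given $\varepsilon>0$, we can thus fix $M$ so that, with $n=\lceil2M\lambda_k^{1/2}\rceil$,

$$\|(I-\Pi_n)(w^k-\bar w)\|\le\varepsilon\quad\text{for all large }k.$$

Moreover,

$$\|\Pi_n\xi^k\|\le n^2\|R^*\xi^k\|=n^2\lambda_k^{-1}\|u^k-u^{k-1}\|\to0.$$

Put $x=\Pi_nu^k$. For each fixed $m$ and all large $k$, we conclude that

$$\|w^{k+m}-(x,\bar v)\|\le2\varepsilon,\qquad \|x\|\le C,\qquad \|x\|_1\le CM^{1/2}\lambda_k^{1/4}.\tag{24}$$

Now launch an orbit at index $k+m$ from $y^{k+m}=x$. By Theorem 4, applied to the remaining weights, $y^\nu\to0$ and

$$\|y^\nu\|_1\le CB_\nu,\qquad\text{where } B_\nu=M^{1/2}\lambda_k^{1/4}+s_\nu^{1/2}.$$

Put $\tilde v^{k+m}=\bar v$. For $\nu>k+m$, take $l=\lambda_\nu^{1/2}$ and

$$\tilde v^\nu=\chi_l\eta^\nu=\chi_l\bar v+Z_lg^\nu,$$

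which is admissible by (10).

We have $\|g^\nu\|_1\le CB_\nu/\lambda_\nu$ and $\|(1-\chi_l)\bar v\|\le C2^{-l}$. Every summable $y\in K$ satisfies $y_t\le\|y\|_1/(t+1)$, so that $\|(1-\chi_l)y\|\le Cl^{-1/2}\|y\|_1$. The initial point $x$ need not be in $K$, but $(1-\chi_l)x=0$ by (23) if $m$ is large in terms of $M$. Combining these facts with (22), we get

$$\|\tilde v^\nu-\bar v\|+\lambda_\nu\|g^\nu-R^*(\tilde v^\nu-\bar v)\|\le CB_\nu\lambda_\nu^{-1/4}.$$

Thus $\tilde w^\nu\to\bar w$, and by (23),

$$\sum_{\nu>k+m}\varepsilon_\nu\le CM^{1/2}\theta^{m/4}+C\sum_{\nu>k}s_\nu^{1/2}\lambda_\nu^{-1/4}.$$

The last series converges, since $\lambda_\nu$ grows at least geometrically and $s_\nu=\log_2\lambda_\nu+O(1)$. Choose first $m$ and then $k$ so that the right side is below $\varepsilon$ and (24) holds. Then (20), applied from index $k+m$, gives $\limsup E_\infty^\nu\le3\varepsilon$. □

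**THEOREM 7.** *Let the weights be bounded, and suppose that $\gamma_{\nu+1}/\gamma_\nu$ has a limit. Then algorithm (3) converges uniformly in the horizon from every $w^0\in W_\infty$ if and only if*

$$\sum\nolimits_\nu\big[\log\log(2+\sigma_\nu)-\log\log(2+\sigma_{\nu-1})\big]^2=\infty.\tag{25}$$

**Proof.** The bracket equals $-\log(1-\delta_\nu)$, so (25) is equivalent to $S=\infty$. Necessity is Theorem 5. If the limit of the ratios is positive, then $s_\nu-s_{\nu-1}$ is bounded, and $S<\infty$ by (15). Under (25) the limit must therefore be $0$, and Theorem 6 applies. □

For $\gamma_\nu=1/\nu!$, and for $\gamma_\nu=2^{-\nu^k}$ with any fixed $k\ge1$, one has $\delta_\nu=O(1/\nu)$. Uniformity fails for these weights, even though every finite problem is solved superlinearly. For $\gamma_\nu=\exp(-\exp\nu^\alpha)$ with $0<\alpha<1$, one has $\delta_\nu\sim\alpha\nu^{\alpha-1}$, while $\delta_\nu$ stays away from $0$ if $\alpha\ge1$. In this family, uniformity holds exactly when $\alpha\ge\frac12$.

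## 6. Splitting Methods.

The last section of [1] points to splitting methods as a way of treating all stages in parallel. A present-day method of this kind is that of Chambolle and Pock [17]. For $(\mathcal P_N)$ it reads

$$u^\nu=u^{\nu-1}+\lambda\Pi_NR^*(v^{\nu-1}-\bar v),\qquad v^\nu=\big(v^{\nu-1}-\lambda R(2u^\nu-u^{\nu-1})\big)_+ .\tag{26}$$

Here $R^*\bar v$ is just the cost vector. We have $\|R\|\le12$. For $0<\lambda<\frac1{12}$, step (26) is a resolvent, and hence nonexpansive, in the norm given by

$$\|(u,v)\|_*^2=\|u\|^2+\|v\|^2+2\lambda\langle v,Ru\rangle;$$

see [18]. This norm is equivalent to the Euclidean one uniformly in $N$.

**THEOREM 8.** *Fix $0<\lambda<\frac1{12}$. For an open dense set of $w^0\in W_\infty$, there are $\varepsilon>0$ and $C$ such that the iterates (26) stay at distance at least $\varepsilon$ from $\bar w_N$ for all $\nu$ when $N=\infty$, and for $1\le\nu\le2^{N-CN^{2/3}}$ when $N$ is finite.*

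**Proof.** Use the sequence $\tilde w^\nu$ from the proof of Theorem 5, with $\lambda_\nu=\lambda$. Let $N>r_\nu$. Since $\tilde v^\nu=(\tilde v^\nu-\lambda Ry^\nu)_+$, step (26) carries $\Pi_N\tilde w^{\nu-1}$ to within

$$C\big(\varepsilon_\nu+\|R(y^\nu-y^{\nu-1})\|\big)$$

of $\Pi_N\tilde w^\nu$. By (1) and (11), $\|Re_p\|=O(p^{-3/2})$. The orbit moves along a line during a run, so the new terms add up to $O(r^{-3/2})$ over each run with $r_\nu=r$. The total error therefore still tends to $0$ as $p_0\to\infty$, and so does $\sup_\nu\|\tilde v^\nu-\bar v\|$.

Because $\|(y,0)\|_*=\|y\|$, we obtain

$$\|w_N^\nu-\bar w_N\|_*\ge\mu-o(1)-\|\Pi_N(w^0-\tilde w^0)\|_*\qquad(N>r_\nu),$$

where $o(1)$ tends to $0$ as $p_0\to\infty$, uniformly in $N$ and $\nu$. The last term tends to $\|w^0-\tilde w^0\|_*$ as $N\to\infty$, and enlarging $C$ in the statement excludes any finite set of horizons. The argument with balls in Theorem 5 now applies in the norm $\|\cdot\|_*$. □

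Two questions are left open. In the primal mode, Theorem 4 needs no regularity of the weights; in the primal-dual mode, we have proved sufficiency of (25) only when they decrease at least geometrically. Also, (25) is necessary for any bounded sequence of weights that is to serve, in the Euclidean metric, on a class of problems containing $(\mathcal P_N)$. Whether other time-invariant problems demand still more has not been determined.

## REFERENCES

1. R. T. ROCKAFELLAR, *Large-scale extended linear-quadratic programming and multistage optimization*, in: *Advances in Numerical Partial Differential Equations and Optimization*, SIAM, Philadelphia, 1991, pp. 247–261.

2. R. T. ROCKAFELLAR, *Monotone operators and the proximal point algorithm*, SIAM J. Control Opt., 14 (1976), pp. 877–898.

3. R. T. ROCKAFELLAR, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. of Op. Research, 1 (1976), pp. 97–116.

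4. F. J. LUQUE, *Asymptotic convergence analysis of the proximal point algorithm*, SIAM J. Control Opt., 22 (1984), pp. 277–293.

5. X. LI, R. T. ROCKAFELLAR and D. SUN, *Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization*, arXiv:2609.23519, 2026.

6. H. LU and J. YANG, *On the geometry and refined rate of primal-dual hybrid gradient for linear programming*, arXiv:2307.03664, 2023.

7. O. GÜLER, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Opt., 29 (1991), pp. 403–419.

8. J.-B. BAILLON, *Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$*, J. Funct. Analysis, 28 (1978), pp. 369–376.

9. H. S. HUNDAL, *An alternating projection that does not converge in norm*, Nonlinear Analysis, 57 (2004), pp. 35–61.

10. H. H. BAUSCHKE, E. MATOUŠKOVÁ and S. REICH, *Projection and proximal point methods: convergence results and counterexamples*, Nonlinear Analysis, 56 (2004), pp. 715–738.

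11. M. N. BÙI and P. L. COMBETTES, *The Douglas–Rachford algorithm converges only weakly*, SIAM J. Control Opt., 58 (2020), pp. 1118–1120.

12. M. N. BÙI, H. LUO and X. WANG, *The Douglas–Rachford algorithm for normal cones converges only weakly*, arXiv:2610.26147, 2026.

13. H. H. BAUSCHKE and TRAN THANH TUNG, *A family of alternating projection examples whose Cesàro means fail to converge strongly*, arXiv:2611.14829, 2026.

14. J. M. BORWEIN, B. SIMS and M. K. TAM, *Norm convergence of realistic projection and reflection methods*, Optimization, 64 (2015), pp. 161–178.

15. A. GENEL and J. LINDENSTRAUSS, *An example concerning fixed points*, Israel J. Math., 22 (1975), pp. 81–86.

16. S. KARLIN, *Total Positivity*, Vol. I, Stanford Univ. Press, Stanford, CA, 1968.

17. A. CHAMBOLLE and T. POCK, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision, 40 (2011), pp. 120–145.

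18. B. HE and X. YUAN, *Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective*, SIAM J. Imaging Sciences, 5 (2012), pp. 119–149.
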